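\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}

\newcommand{\E}{\mathbb E}
\newcommand{\Reg}{\mathfrak R}
\newcommand{\one}{\mathbf 1}

\title{A Short Proof of the Minimax Rate for Online Contract Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A principal repeatedly offers bounded payments contingent on one of $m$
outcomes and never sees the action the agent takes. Ai, Simchi-Levi, and Zhong
showed that the minimax regret over $T$ rounds is $T^{m/(m+1)}$ up to
logarithmic factors. We give a short proof of their upper bound, for the same
policy and the same class of instances. It consists of one deterministic
inequality for a projected gradient step, one supermartingale, and a count of
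realized rewards. The key is to compare the gradient step with a point slightly
displaced from the benchmark contract toward the principal's value vector. The
proof does not normalize the benchmark or show that the iterates converge. We
also prove the matching lower bound with a closed-form family of instances. A
refinement of the upper-bound argument removes the logarithmic factors, so the
minimax regret is $\Theta_m(T^{m/(m+1)})$.
\end{abstract}

\section{Introduction}

A firm that cannot monitor work pays for results. If it also does not know what
the work costs, it has to find good payments by trying them. The difficulty is
that two nearly equal payment schedules can induce different actions and very
different profits, so the usual discretization argument for continuum-armed
bandits does not apply.

\citet{ai2026} determined the price of this search. With $m\ge2$ outcomes and
payments in $[0,1]^m$, the minimax regret is
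$\widetilde\Theta_m(T^{m/(m+1)})$, with no restriction on the agents' types or
action sets. Their policy guesses a \emph{Minty coordinate}, the sum of the
payment differences of a good contract and the outcome probabilities it
induces. Each guess drives a projected iteration, called a simulator, and an
upper-confidence master decides which simulator to run.

We give a simpler proof of their result. The original analysis first shows that
a well-chosen simulator approaches the benchmark contract. Since profit is
discontinuous, a second argument is then needed to pass from distance to
profit. We bound the realized profit directly. A simulator is online gradient
descent on a square loss, so it competes with every fixed point. We take that
point to be the benchmark moved a fraction $\eta$ of the way toward the value
vector. The term of order $\eta$ in the usual gradient-step inequality then
accounts for the profit shortfall. The remaining random terms form the exponent
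of a supermartingale, by revealed preference.

This proves the upper bound of \citet{ai2026} for their own policy, with
explicit constants. To make the characterization self-contained, we also prove
their lower bound, with all the stated restrictions on the hard instances.
Finally, letting $\eta$ vary with time and changing the master's bonus gives an
upper bound with no logarithm. This last step is an addition to their result,
and the other proofs do not use it.

\paragraph{Related work.}
\citet{ho2016} introduced the bandit approach to repeated contracting. For
unrestricted bounded contracts, \citet{zhu2023} obtained regret
$\widetilde O_m(T^{1-1/(2m+1)})$, and \citet{ai2026} found the sharp exponent.
Theirs is the only earlier proof of that exponent known to us. Exponents that
do not depend on $m$ are available with few actions \citep{bacchiocchi2023} and
with two actions and single-dimensional types \citep{poiani2026}.

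The model, the policy, the reduced monotonicity inequality, and the device of
inspecting each simulator's last call are taken from \citet{ai2026}. Mixing a
contract with the value vector is a known way to absorb incentive errors
\citep[Proposition~A.4]{dutting2021}. It also underlies the directional
continuity lemma of \citet{zhu2023} and the normalization lemma of
\citet{ai2026}. Our contribution is to use the mixture as the comparator in the
standard analysis of gradient descent on strongly convex losses
\citep{hazan2007}. The supermartingale method is classical; see
\citet{howard2020}. Upper-confidence masters over learning algorithms are
studied by \citet{cutkosky2020}. In removing the logarithm we integrate the
tail of an index shortfall, as in the analysis of MOSS
\citep{audibert2009,lattimore2020}.

Sections~\ref{sec:model} and~\ref{sec:results} state the problem and the
results. Sections~\ref{sec:geometry} and~\ref{sec:algorithm} set up the policy,
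and Section~\ref{sec:proof} contains its entire analysis.
Section~\ref{sec:lower} and Appendix~\ref{app:lower} treat the lower bound.
Appendix~\ref{app:nolog} removes the logarithm.

\section{Model and Learning Objective}\label{sec:model}

There are $m\ge2$ outcomes, and we put $d=m-1$. The principal knows her values
$v\in[0,1]^m$ and offers contracts $f\in[0,1]^m$.

\begin{assumption}[Selected best responses]\label{ass:selected}
Agent types $\theta$ are independent and identically distributed across rounds.
An action $a\in A_\theta$ costs $c_{\theta,a}\in\mathbb R$ and generates an
outcome from the probability vector $p_{\theta,a}$. Offered $f$, type $\theta$
plays a maximizer $a_\theta(f)$ of $p_{\theta,a}\cdot f-c_{\theta,a}$. This
maximizer exists and does not depend on the history, and
$p_{\theta,a_\theta(f)}$ is measurable in $(\theta,f)$.
\end{assumption}

Write $P(f)=\E_\theta[p_{\theta,a_\theta(f)}]$ and $u(f)=P(f)\cdot(v-f)$. In
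round $t$ the principal posts $f_t$ and sees only the outcome, which has law
$P(f_t)$ given $f_t$ and the past. We encode the outcome as a standard basis
vector $X\in\mathbb R^m$. The realized reward $X\cdot(v-f_t)$ lies in $[-1,1]$
and has conditional mean $u(f_t)$. The regret is
\[
  \Reg_T=T\sup_{f\in[0,1]^m}u(f)-\E\sum_{t=1}^Tu(f_t),
\]
and the subtracted term equals the expected total realized reward. Let
$\mathcal I_m$ be the class of all such instances. The minimax regret
$\Reg_T^\star(m)$ is the infimum over policies of the supremum of $\Reg_T$ over
$\mathcal I_m$.

Norms are Euclidean, logarithms are natural, and $h_{-m}$ denotes the first $d$
coordinates of $h\in\mathbb R^m$. In asymptotic notation, a subscript $m$
permits constants depending on $m$, and a tilde permits powers of $\log T$.

\section{Main Results}\label{sec:results}

The policy of Section~\ref{sec:algorithm} has two parameters. A resolution
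$\varepsilon\in(0,1)$ determines a grid of
$K_\varepsilon\le(1+3\sqrt d/\varepsilon)^d$ simulators. An \emph{allowance}
$b(n)$ gives the bonus $b(n)/n$ to a simulator that has been called $n$ times.
The first two theorems are those of \citet{ai2026}, with explicit constants.

\begin{theorem}[Fixed-scale upper bound]\label{thm:main}
Let $T\ge2$, $\varepsilon\in(0,1)$, and $\beta\ge21d\sqrt{\log(T+1)}$. On every
instance in $\mathcal I_m$, Algorithms~\ref{alg:simulator}
and~\ref{alg:master} with $b(n)=\beta\sqrt n$ satisfy
\[
  \Reg_T\le14d\,T\varepsilon+\beta\sqrt{TK_\varepsilon}+4K_\varepsilon .
\]
In particular, take $\beta=B_mL_T$ with $B_m=21d$ and
$L_T=1+\log^3(16K_\varepsilon T^3)$. This is the policy of \citet{ai2026} at
confidence $T^{-2}$, and it satisfies
$\Reg_T\le21d\,(T\varepsilon+L_T\sqrt{TK_\varepsilon}+K_\varepsilon)$. For
$\varepsilon=T^{-1/(m+1)}$ the bound is $\widetilde O_m(T^{m/(m+1)})$.
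\end{theorem}

\begin{proof}[Proof sketch]
Fix any benchmark contract and a simulator close to its Minty coordinate. One
gradient step bounds the simulator's reward shortfall by a potential drop, a
small error, and a noise term. The potential telescopes, and a supermartingale
controls the noise. The index of this simulator therefore never falls much
below the benchmark profit. Every selected simulator has an index at least as
large, so the master earns nearly the benchmark profit, less the allowances.
Section~\ref{sec:proof} gives the details.
\end{proof}

\begin{theorem}[Matching lower bound]\label{thm:lower}
For every $T\ge1$ there is a finite family of instances in $\mathcal I_m$ such
that every policy has $\Reg_T\ge T^{m/(m+1)}/(512d)$ on one of them. The
instances have a single type, values $(1,\ldots,1,0)$, and costs in $[0,1]$.
They share a finite action set, its outcome laws, and a deterministic priority
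rule for ties. Each differs from a common baseline in the cost of one action.
\end{theorem}

\begin{proof}[Proof sketch]
We construct order $\varepsilon^{-d}$ alternatives that differ from the
baseline on disjoint sets of contracts. Each offers an extra profit of order
$\varepsilon$ inside its set, and a round spent there contributes at most
$\varepsilon^2$ to the divergence from the baseline. A policy therefore needs
order $\varepsilon^{-(m+1)}$ rounds to locate the extra profit. See
Section~\ref{sec:lower} and Appendix~\ref{app:lower}.
\end{proof}

A constant allowance closes the logarithmic gap between these two theorems.

\begin{theorem}[Upper bound without logarithms]\label{thm:nolog}
Let $T\ge1$ and $\varepsilon\in(0,1)$. On every instance in $\mathcal I_m$,
Algorithms~\ref{alg:simulator} and~\ref{alg:master} with $b(n)=43d/\varepsilon$
satisfy $\Reg_T\le26d\,T\varepsilon+45d\,K_\varepsilon/\varepsilon$.
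Consequently, $\Reg_T^\star(m)\le116\,d^{3/2}\,T^{m/(m+1)}$.
\end{theorem}

Theorems~\ref{thm:lower} and~\ref{thm:nolog} give
$\Reg_T^\star(m)=\Theta_m(T^{m/(m+1)})$.

\medskip
\noindent\textbf{What makes the proof shorter?}
Four steps in the upper-bound proof of \citet{ai2026} are no longer needed.
\begin{enumerate}
\item \emph{Benchmark normalization.} They use a perturbation and a limit to
restrict the benchmark to contracts with minimum payment zero, because shifting
a contract can change how ties are broken. We never shift the benchmark.
\item \emph{Tracking.} They bound the distance from the iterates to the
benchmark using Freedman's inequality over dyadic variance ranges, followed by
a bootstrap. We need no bound on this distance.
\item \emph{Conversion to profit.} They use a second projection inequality, a
second martingale, and summation by parts. Here profit already appears in the
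first projection inequality.
\item \emph{Reward concentration.} They extend every simulator to a virtual run
of length $T$ and control all empirical means. We work with realized rewards,
so only one simulator enters the probabilistic argument.
\end{enumerate}
Lemmas~\ref{lem:step} and~\ref{lem:noise} replace all four.

\section{Payment Differences and Revealed Preference}\label{sec:geometry}

Define the linear map $x(h)=h_{-m}-h_m\one$ from $\mathbb R^m$ to
$\mathbb R^d$, and let $\mathcal D=x([0,1]^m)$. This is a compact convex subset
of $[-1,1]^d$ containing $0$ and $x(v)$. For probability vectors $p$ and $q$,
the entries of $p-q$ sum to zero, so
\begin{equation}\label{eq:reduce}
  (p-q)\cdot h=(p-q)_{-m}\cdot x(h).
\end{equation}
When a vector in $\mathbb R^d$ is indexed by all $m$ outcomes, its $m$-th entry
is taken to be zero. For $x\in\mathcal D$ put
\[
  \bar f(x)_i=\max_{j\le m}\,(x_i-x_j),\qquad i=1,\ldots,m .
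\]
If $x=x(f)$ for a contract $f$, then $\bar f(x)=f-(\min_jf_j)\one$. Hence
$\bar f(x)$ is a contract and $x(\bar f(x))=x$.

\begin{lemma}[Comparison of two contracts]\label{lem:compare}
Let $f^\star$ be any contract, let $x\in\mathcal D$, and put $f=\bar f(x)$ and
$y=x-x(f^\star)$. Then
\[
  \text{\rm(a)}\quad f_i\le f_i^\star+2\|y\|\ \text{ for all }i,
  \qquad\qquad
  \text{\rm(b)}\quad \bigl(P(f)-P(f^\star)\bigr)_{-m}\cdot y\ge0 .
\]
\end{lemma}

\begin{proof}
Part (a) holds because $f_i=\max_j(f_i^\star-f_j^\star+y_i-y_j)$ and
$f_j^\star\ge0$. For (b), suppose a type responds to $f$ with law $p$ and cost
$c$, and to $f^\star$ with law $q$ and cost $c'$. Then
$(p-q)\cdot f\ge c-c'\ge(p-q)\cdot f^\star$, so $(p-q)\cdot(f-f^\star)\ge0$.
Apply~\eqref{eq:reduce} and take the expectation over types.
\end{proof}

\section{The Minty-Coordinate Algorithm}\label{sec:algorithm}

We recall the policy of \citet{ai2026}, leaving the allowance free. Divide
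$[-1,2]^d$ into $\lceil3\sqrt d/\varepsilon\rceil^d$ equal cubes. Let
$\mathcal Z_\varepsilon$ be the set of their centers, and let
$K_\varepsilon=|\mathcal Z_\varepsilon|$. Each cube has diameter at most
$\varepsilon$. One simulator is attached to each center, and its state changes
only when it is called.

\begin{algo}[Simulator for $z\in\mathcal Z_\varepsilon$]\label{alg:simulator}
Start from $x_1^z=0$. On the $n$-th call, post $\bar f(x_n^z)$, observe the
outcome $X_n^z$, collect the reward $Y_n^z=X_n^z\cdot(v-\bar f(x_n^z))$, and set
\[
  x_{n+1}^z=\Pi_{\mathcal D}\Bigl(x_n^z-\frac{x_n^z+(X_n^z)_{-m}-z}{n+1}\Bigr),
\]
where $\Pi_{\mathcal D}$ is the Euclidean projection onto $\mathcal D$.
\end{algo}

\begin{algo}[Master with a nonnegative, nondecreasing allowance $b$]
\label{alg:master}
A simulator $z$ that has been called $n\ge1$ times has index
$(Y_1^z+\cdots+Y_n^z+b(n))/n$. Before its first call its index is $+\infty$. In
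every round, call a simulator of maximal index, breaking ties
lexicographically.
\end{algo}

We write $N_z$ for the total number of calls to $z$, so that $\sum_zN_z=T$.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Fix an arbitrary contract $f^\star$ and put
\[
  u^\star=u(f^\star),\qquad x^\star=x(f^\star),\qquad
  w=x(v)-x^\star,\qquad z^\star=x^\star+P(f^\star)_{-m}.
\]
Since $z^\star\in[-1,2]^d$, there is $z^\circ\in\mathcal Z_\varepsilon$ such
that $r=z^\star-z^\circ$ has norm at most $\varepsilon$. We drop the
superscript for this simulator and define
\[
  y_n=x_n-x^\star,\qquad e_n=\bigl(X_n-P(f^\star)\bigr)_{-m},\qquad
  V_n(\eta)=\frac n2\,\|y_n-\eta w\|^2 .
\]
The potential $V_n(\eta)$ measures the distance from $x_n$ to
$x^\star+\eta w=(1-\eta)x^\star+\eta\,x(v)$. For $0\le\eta\le1$ this point lies
in $\mathcal D$. In particular $V_1(\eta)\le d/2$, because $x_1=0$.

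The first lemma is the main step. It holds for every sequence of outcomes.

\begin{lemma}[One simulator step]\label{lem:step}
For every $\eta\in[\varepsilon,1]$ and every call $n$ to $z^\circ$,
\[
  \eta\,(u^\star-Y_n)\le V_n(\eta)-V_{n+1}(\eta)+14d\eta^2+\frac{5d}{n+1}
  -\Bigl(e_n\cdot y_n+\frac14\|y_n\|^2\Bigr).
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:compare}(a) and~\eqref{eq:reduce},
\begin{equation}\label{eq:reward}
  Y_n\ge X_n\cdot(v-f^\star)-2\|y_n\|=u^\star+e_n\cdot w-2\|y_n\| .
\end{equation}
The update direction $x_n+(X_n)_{-m}-z^\circ$ equals $e_n+y_n+r$ and lies in
$[-3,3]^d$. Projection does not increase the distance to
$x^\star+\eta w\in\mathcal D$, so expanding the square gives
\begin{align*}
  V_{n+1}(\eta)-V_n(\eta)
  &\le\frac12\|y_n-\eta w\|^2-(e_n+y_n+r)\cdot(y_n-\eta w)+\frac{5d}{n+1}\\
  &=\eta\,e_n\cdot w-e_n\cdot y_n+\frac12\|\eta w+r\|^2-\frac12\|y_n+r\|^2
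    +\frac{5d}{n+1}.
\end{align*}
Since $\|r\|\le\eta$ and $\|w\|\le2\sqrt d$, we have
$\frac12\|\eta w+r\|^2\le5d\eta^2$ and
$\frac12\|y_n+r\|^2\ge\frac12\|y_n\|^2-\eta\|y_n\|$. Bounding $e_n\cdot w$
by~\eqref{eq:reward}, we obtain
\[
  \eta\,(u^\star-Y_n)+V_{n+1}(\eta)-V_n(\eta)
  \le5d\eta^2+\frac{5d}{n+1}-e_n\cdot y_n+3\eta\|y_n\|-\frac12\|y_n\|^2 .
\]
Finally, $3\eta\|y_n\|\le9\eta^2+\frac14\|y_n\|^2$.
\end{proof}

The quadratic term left over in Lemma~\ref{lem:step} pays for the fluctuations
of $e_n\cdot y_n$. To see this we use two classical facts. If a random variable
$Z$ lies in an interval of length $\ell$, then
$\E\exp(Z)\le\exp(\E Z+\ell^2/8)$ \citep{hoeffding1963}. A nonnegative
supermartingale started at $1$ ever reaches $1/\delta$ with probability at most
$\delta$ \citep{ville1939}.

\begin{lemma}[Noise bound]\label{lem:noise}
Fix numbers $\lambda_n\ge0$ and $\delta\in(0,1)$. With probability at least
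$1-\delta$,
\[
  -\sum_{n=1}^N\Bigl(\lambda_n\,e_n\cdot y_n+\frac{\lambda_n^2}4\|y_n\|^2\Bigr)
  \le\log\frac1\delta\qquad\text{for all }N\le N_{z^\circ}.
\]
\end{lemma}

\begin{proof}
Let $M_t$ be the exponential of the left side, with $N$ the number of calls to
$z^\circ$ in the first $t$ rounds. Condition on the history before round $t$,
which determines the simulator called and its state. If that simulator is not
$z^\circ$, then $M_t=M_{t-1}$. Otherwise, say round $t$ is its $n$-th call.
Then $e_n\cdot y_n$ has nonnegative mean by Lemma~\ref{lem:compare}(b), and it
lies in an interval of length
$\max_{i,j\le m}(y_{n,i}-y_{n,j})\le\sqrt2\,\|y_n\|$. By Hoeffding's lemma, the
mean of $\exp(-\lambda_ne_n\cdot y_n)$ is at most
$\exp(\lambda_n^2\|y_n\|^2/4)$. Thus $M_t$ is a supermartingale with $M_0=1$,
and Ville's inequality applies.
\end{proof}

\begin{lemma}[Accounting for the master]\label{lem:master}
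Let $\mu\le1$. On any run in which $z^\circ$ has index at least $\mu$ at the
start of every round, the total realized reward is at least
$T\mu-\sum_z(b(N_z)+2)$.
\end{lemma}

\begin{proof}
Let $N_z\ge1$. When $z$ was selected for the last time, its index was at least
$\mu$. Its first $N_z-1$ rewards therefore sum to at least
$(N_z-1)\mu-b(N_z)$, which is also true when $N_z=1$. Its last reward is at
least $-1\ge\mu-2$. Now sum over $z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $L=\log(T+1)>1$, and work on the event of Lemma~\ref{lem:noise} with
$\lambda_n=1$ and $\delta=1/T$. This event does not depend on $\eta$. For
$1\le N\le N_{z^\circ}$ and $\eta\in[\varepsilon,1]$, summing
Lemma~\ref{lem:step} gives
\[
  \sum_{n=1}^N(u^\star-Y_n)
  \le14dN\eta+\frac{d/2+5dL+\log T}{\eta}
  \le14dN\eta+\frac{7dL}{\eta}.
\]
The bound also holds for $\eta>1$, since the left side is at most $2N$. With
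$\eta=\varepsilon+\sqrt{L/N}$, the right side is at most
$14dN\varepsilon+21d\sqrt{LN}\le14dN\varepsilon+b(N)$. So the index of
$z^\circ$ never falls below $\mu=u^\star-14d\varepsilon$. By
Lemma~\ref{lem:master} and $\sum_z\sqrt{N_z}\le\sqrt{TK_\varepsilon}$, the
total reward falls short of $Tu^\star$ by at most
\[
  14d\,T\varepsilon+\beta\sqrt{TK_\varepsilon}+2K_\varepsilon .
\]
Off the event the shortfall is at most $2T$, which adds at most
$2\le2K_\varepsilon$ to its expectation. The policy does not depend on
$f^\star$, so taking the supremum over $f^\star$ proves the first bound.

The choice $\beta=21dL_T$ is admissible because $L_T\ge\sqrt L$. For
$\varepsilon=T^{-1/(m+1)}$ we have $K_\varepsilon=O_m(T^{(m-1)/(m+1)})$, so
$T\varepsilon$, $\sqrt{TK_\varepsilon}$, and $K_\varepsilon$ are all
$O_m(T^{m/(m+1)})$.
\end{proof}

\section{A Matching Lower Bound}\label{sec:lower}

Let $v=(1,\ldots,1,0)$ and set
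\[
  J=\lfloor T^{1/(m+1)}\rfloor+1,\qquad \varepsilon=\frac1{6J},\qquad
  \rho=\frac1{4d},\qquad \Delta=\frac{\rho\varepsilon^2}2 .
\]
The baseline $I_0$ has one type, whose actions are the vectors
$k\in\{0,\ldots,3J\}^d$. Their outcome probabilities and costs are
\[
  p_i(k)=\rho(1+\varepsilon)^{k_i}\quad(i\le d),\qquad
  c(k)=\rho\sum_{i=1}^d\bigl((1+\varepsilon)^{k_i}-1-\varepsilon k_i\bigr),
\]
and outcome $m$ receives the remaining probability. Since
$(1+\varepsilon)^{3J}\le e^{1/2}<2$, we have $p_m(k)\ge1/2$ and
$0\le c(k)\le1/4$.

For $l\in\mathcal L=\{2,5,\ldots,3J-1\}^d$, the alternative $I_l$ reduces the
cost of action $l$ by $\Delta$. That cost stays positive, because $l_i\ge2$
gives $c(l)\ge\rho\varepsilon^2$. All instances break ties by the same fixed
order on actions. Let $k(f)$ be the baseline response to $f$, and define
\[
  \mathcal R_l=\{f\in[0,1]^m:\ |k_i(f)-l_i|\le1\text{ for all }i\le d\}.
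\]
These $J^d$ sets are disjoint, since the levels used in $\mathcal L$ are three
apart. Appendix~\ref{app:lower} shows that $I_l$ behaves like $I_0$ outside
$\mathcal R_l$ and offers a larger profit inside it.

\paragraph{Relation to earlier constructions.}
Discounting one action in a product family is the approach of \citet{zhu2023},
as repaired for $m>2$ by \citet{ai2026}, and we follow it. We change the
bookkeeping in two ways. Geometric probabilities with linear welfare, as in the
equal-revenue example of \citet{dutting2019}, give closed-form costs. Defining
$\mathcal R_l$ through the baseline response makes disjointness immediate and
avoids describing the set on which the discounted action is chosen. The final
testing step is the standard one of \citet{auer2002}.

\section{Conclusion}

The sharp rate for online contract design follows from the ordinary
gradient-step inequality, once its comparator is moved slightly toward the
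value vector. Incentives enter the upper bound only through the sign of one
conditional mean, so heterogeneous types, infinite action sets, and arbitrary
fixed tie-breaking need no separate treatment. The same inequality determines
the minimax regret up to a factor of order $m^{5/2}$, uniformly in $T$. We have
not tried to find the optimal dependence on $m$.

\appendix

\section{Proof of the Matching Lower Bound}\label{app:lower}

For a contract $f$, a coordinate $i\le d$, and a level $s$, put
\[
  t_i(s)=(1+\varepsilon)^s(1-f_i+f_m),\qquad g_i(s)=\varepsilon s-t_i(s).
\]
Under action $k$, the principal earns $\rho\sum_it_i(k_i)-f_m$, and the
baseline agent earns $f_m+\frac14+\rho\sum_ig_i(k_i)$. Hence each $k_i(f)$
maximizes $g_i$ over $\{0,\ldots,3J\}$. The function $t_i$ is nondecreasing,
and
\begin{equation}\label{eq:increment}
  g_i(s+1)-g_i(s)=\varepsilon\bigl(1-t_i(s)\bigr).
\end{equation}

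\begin{lemma}[Separated alternatives]\label{lem:alternatives}
Let $l\in\mathcal L$.
\begin{enumerate}
\item[\rm(a)] In $I_0$, every contract has utility at most $(1+\varepsilon)/4$.
\item[\rm(b)] In $I_l$, the response to $f$ is $k(f)$ or $l$, and it is $k(f)$
whenever $f\notin\mathcal R_l$.
\item[\rm(c)] In $I_l$, some contract has utility at least
$(1+\varepsilon)/4+\varepsilon/(16d)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $k=k(f)$. If $k_i\ge1$, then~\eqref{eq:increment} gives
$t_i(k_i-1)\le1$, so $t_i(k_i)\le1+\varepsilon$. If $k_i=0$, then
$t_i(k_i)\le1+f_m$. The utility is thus at most
$(1+\varepsilon+f_m)/4-f_m\le(1+\varepsilon)/4$.

(b) The discount does not change the ranking of the actions other than $l$,
including ties, and it can only improve the rank of $l$. So the response is
$k(f)$ or $l$. Suppose it is $l$. Moving $l_i$ up or down by one then gains at
most $\Delta$ in baseline payoff. By~\eqref{eq:increment},
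$t_i(l_i)\ge1-\varepsilon/2$ and $t_i(l_i-1)\le1+\varepsilon/2$. It follows
that $t_i(l_i-2)<1<t_i(l_i+1)$. Hence $g_i$ increases strictly up to $l_i-1$
and decreases strictly after $l_i+1$. This holds for every $i$, so
$f\in\mathcal R_l$.

(c) Take $f_m=0$, and choose each $f_i$ so that
$t_i(l_i-1)=1+\varepsilon/(4d)$. Since $l_i\ge2$, we have $f_i\in[0,1]$.
By~\eqref{eq:increment}, $g_i$ is maximized at $l_i-1$, and $g_i(l_i)$ is
smaller by $\varepsilon^2/(4d)$. Summed over all $d$ coordinates, the baseline
payoff deficit of $l$ is $\rho\varepsilon^2/4<\Delta$. So $l$ is the unique
best response in $I_l$, and the utility is
$\frac14(1+\varepsilon)(1+\varepsilon/(4d))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix a policy. Let $\mathbb P_0$ and $\mathbb P_l$ be the laws of the
interaction under $I_0$ and $I_l$, and let $N_l$ count the rounds with
$f_t\in\mathcal R_l$. By disjointness, we can choose $l$ with
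$\E_0N_l\le T/J^d$.

Let $f\in\mathcal R_l$ and $k=k(f)$. Then
$|p_i(k)-p_i(l)|\le\varepsilon p_i(l)$ for $i\le d$. The same holds for $i=m$,
because $\sum_{i\le d}p_i(l)\le p_m(l)$. Therefore
\[
  D_{\rm KL}\bigl(p(k)\,\Vert\,p(l)\bigr)
  \le\sum_{i=1}^m\frac{(p_i(k)-p_i(l))^2}{p_i(l)}\le\varepsilon^2 .
\]
By the chain rule, $D_{\rm KL}(\mathbb P_0\Vert\mathbb P_l)$ is the
$\mathbb P_0$-expected sum of the divergences between the two outcome laws at
the posted contracts. By Lemma~\ref{lem:alternatives}(b), this is at most
$\varepsilon^2\E_0N_l\le T/(36J^{m+1})\le1/36$. Pinsker's inequality says that
the means of a $[0,1]$-valued variable under two laws differ by at most
$\sqrt{D_{\rm KL}/2}$. (For both facts, see \citealp[Chapters~14
and~15]{lattimore2020}.) Since $J\ge2$,
\[
  \frac{\E_lN_l}T\le\frac1{J^d}+\frac1{\sqrt{72}}\le\frac58 .
\]
By Lemma~\ref{lem:alternatives}, each round outside $\mathcal R_l$ has regret
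at least $\varepsilon/(16d)$ in $I_l$. Using $J\le2T^{1/(m+1)}$, we conclude
that in $I_l$
\[
  \Reg_T\ge\frac{3T}8\cdot\frac{\varepsilon}{16d}=\frac T{256dJ}
  \ge\frac{T^{m/(m+1)}}{512d}. \qedhere
\]
\end{proof}

\section{Proof of the Upper Bound without Logarithms}\label{app:nolog}

The logarithm in Section~\ref{sec:proof} comes from a harmonic sum and from the
choice $\delta=1/T$. We avoid the first by using a larger $\eta$ in early
calls, and the second by integrating over the failure probability.

\begin{proof}[Proof of Theorem~\ref{thm:nolog}]
Keep the notation of Section~\ref{sec:proof}. Fix $s\in[\varepsilon,1]$, and
let $\eta_n=\max\{s,\sqrt s\,n^{-1/4}\}\in[s,1]$. Splitting the sums at
$n=s^{-2}$ and comparing with integrals gives
\begin{equation}\label{eq:sums}
  \sum_{n=1}^N\eta_n\le Ns+\frac4{3s},\qquad
  \sum_{n=1}^N\frac1{n\eta_n}\le Ns+\frac4s .
\end{equation}
For $n\ge2$ we have $1\ge\eta_n/\eta_{n-1}\ge(1-1/n)^{1/4}\ge1-1/(3n)$. The
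last step uses concavity of $(1-a)^{1/4}$ on $[0,1/2]$ and $2^{-1/4}>5/6$.
Since
$V_n(\eta)/\eta=\frac n2(\|y_n\|^2/\eta-2\,y_n\cdot w+\eta\|w\|^2)$, it follows
that
\begin{equation}\label{eq:switch}
  \frac{V_n(\eta_n)}{\eta_n}-\frac{V_n(\eta_{n-1})}{\eta_{n-1}}
  \le\frac{\|y_n\|^2}{6\eta_n}.
\end{equation}
Apply Lemma~\ref{lem:step} with $\eta=\eta_n$, divide by $\eta_n$, and sum.
By~\eqref{eq:sums}, \eqref{eq:switch}, and $V_1(\eta_1)/\eta_1\le d/(2s)$,
\[
  \sum_{n=1}^N(u^\star-Y_n)\le19dNs+\frac{40d}s
  -\sum_{n=1}^N\frac1{\eta_n}\Bigl(e_n\cdot y_n+\frac1{12}\|y_n\|^2\Bigr).
\]
Now use Lemma~\ref{lem:noise} with $\lambda_n=s/(3\eta_n)\le1/3$ and
$\delta=\exp(-s/\varepsilon)$. Because $\lambda_n^2/4\le\lambda_n/12$, the last
term, including its minus sign, is at most
$(3/s)\log(1/\delta)=3/\varepsilon$. So with probability at least
$1-\exp(-s/\varepsilon)$, the right side is at most $19dNs+b(N)$ for all
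$N\le N_{z^\circ}$. On this event the index of $z^\circ$ stays at or above
$u^\star-19ds$.

Let $G$ be the least nonnegative number such that this index is at least
$u^\star-G$ at the start of every round. We have shown that
$\mathbb P(G>19ds)\le\exp(-s/\varepsilon)$ for $s\in[\varepsilon,1]$. For $s>1$
the probability is zero, since $G\le2$. Integrating gives
$\E G\le19d\varepsilon(1+1/e)\le26d\varepsilon$. Lemma~\ref{lem:master},
applied to each run with $\mu=u^\star-G$, bounds the expected shortfall from
$Tu^\star$ by $26d\,T\varepsilon+K_\varepsilon(43d/\varepsilon+2)$. Taking the
supremum over $f^\star$ proves the first claim.

For the second, let $\tau=T^{-1/(m+1)}$ and $\varepsilon=4\sqrt d\,\tau$. If
$\varepsilon\ge1$, every policy has regret at most $2T\le8\sqrt d\,T\tau$.
Otherwise $K_\varepsilon\le(4\sqrt d/\varepsilon)^d=\tau^{-d}$. Since
$\tau^{-m}=T\tau$, the first claim gives
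$\Reg_T\le(104\,d^{3/2}+12\sqrt d)\,T\tau\le116\,d^{3/2}\,T^{m/(m+1)}$.
\end{proof}

\end{document}
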